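# WORST-CASE ERROR PROBABILITIES FOR LINEAR STOCHASTIC APPROXIMATION WITH CORRELATED DATA AND DETERMINISTIC GAINS

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62L20; Secondary 60E15, 62M10.

*Key words and phrases.* Robbins-Monro procedure, covariance decay conditions, error probability, lower bounds, optimal gains.

## SUMMARY

Farden (1976) proved almost sure convergence of the linear Robbins-Monro procedure under moment and covariance decay conditions. We determine how fast such conditions force the probability of a fixed error in the $n$th iterate to vanish. The data have constant means, bounded second moments, and covariances $O(u^{-\nu})$ at lag $u$, where $0<\nu\le1$ and $\nu=1$ stands for summable covariances. The random matrices are symmetric and nonnegative definite, with positive definite mean.

For gains asymptotic to $a/n$, the worst-case order is exactly $(\log n)^{-2-\nu}$. The best polynomial exponent that a deterministic gain sequence can guarantee is $\nu/\sqrt{1+\nu}$. For nonincreasing gains it is $\nu(1-\nu+\sqrt{1+\nu^2})/2$, which is strictly smaller when $\nu<1$. For uncorrelated data both exponents equal $1/\sqrt2$, whereas independent data permit the exponent 1. The corresponding rates are found when the matrices have bounded moments of any finite order $q\ge2$.

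## 1. Introduction

Let $w_o$ solve $Rw=P$, where $R$ is a $p\times p$ positive definite matrix. Given unbiased observations $F_n$ of $R$ and $P_n$ of $P$, the linear Robbins-Monro procedure is

$$W_{n+1}=W_n+\mu_n(P_n-F_nW_n),\qquad n\ge1. \tag{1}$$

Farden (1976, Corollary (4.5)) showed that $W_n\to w_o$ a.s. for nonincreasing gains $\mu_n\sim a/n$. His main hypotheses are a condition on block averages of $F_n$ and covariance decay of order $u^{-\nu}$ for some $\nu>0$. No condition is placed on conditional expectations. We ask what such hypotheses imply about $\Pr(|W_n-w_o|>\varepsilon)$, and how much other gains can improve the answer.

There is a natural benchmark. By Chebyshev's inequality, the solution of the averaged equations $\sum_{k\le n}F_kw=\sum_{k\le n}P_k$ has error probability $O(n^{-\nu})$. No deterministic gain sequence in (1) reaches this benchmark. Suppose that the means are constant and that the $F_n$ are nonnegative definite with bounded $q$th moments, $2\le q<\infty$. The best guarantees are then as follows, with $\nu=1$ again meaning summable covariances.

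| Gains allowed | Best guaranteed error probability |
|---|---|
| $\mu_n\sim a/n$ | order $(\log n)^{-\max(q,\,2+\nu)}$ |
| nonincreasing | $n^{-\nu A_1+o(1)}$, where $A_1=\max\{\tfrac12(1-\nu+\sqrt{1+\nu^2}),\ 1-\nu/q\}$ |
| arbitrary nonnegative | $n^{-\nu A_0+o(1)}$, where $A_0=\max\{(1+\nu)^{-1/2},\ 1-\nu/q\}$ |

The upper bounds hold in every dimension. Given the gains, each lower bound is produced by one scalar data sequence that meets all of Farden's conditions on the data. The lower bound holds for all large $n$ in the first row, and along a subsequence in the other two.

Two effects compete. Large gains average too few recent observations. Small gains forget slowly, and so preserve the exponentially large error caused by a rare early run of indices with $\mu_kF_k>2$. Such a run will be called a *burst*. When $A_0>A_1$, an optimal sequence discards a growing fraction of the observations, which forces a harmful burst to last longer.

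Earlier work on (1) with general dependence is mostly pathwise. Györfi (1980), Walk and Zsidó (1989), and Kouritzin (1996) derived convergence from ergodicity or from laws of large numbers. Kouritzin and Sadeghi (2015) obtained almost sure rates for gains $n^{-\alpha}$. Their rates improve as $\alpha\uparrow1$, but their simulations often favor smaller $\alpha$, which they attribute to exploding constants. Chandak et al. (2026) proved a mean square error $O(n^{-\nu})$ for gains of order $1/n$ when the correlated noise is additive. The first row of the table shows that no polynomial rate survives when $F_n$ is random and subject to the same covariance condition.

Moment and tail bounds with random $F_n$ are known under Markov drift conditions (Durmus et al. (2021)), independence (Zhu, Lou, and Wu (2022)), or conditional unbiasedness (Chen, Maguluri, and Zubeldia (2023)). The mechanism closest to ours appears in Li and Wu (2026), where persistent large inputs give the stationary error at a constant gain a subpolynomial tail. Lower bounds over all gain sequences chosen without a horizon appear in Ge et al. (2019) and Kornowski and Shamir (2026). The loss there is a factor depending on the condition number, or a logarithmic factor. Here it is a power of $n$. We know of no earlier determination of any row of the table.

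Section 2 gives the assumptions. Section 3 proves the upper bounds, using the block products, summation by parts, and maximal inequality that Farden uses, together with a separate estimate for early growth. Section 4 proves the lower bounds. Section 5 constructs one stationary ergodic sequence that gives the lower bound for all nonincreasing gains at once. Section 6 shows that, for uncorrelated data with bounded variances, even the best of the first $n$ iterates cannot improve on $1/\sqrt2$.

## 2. Notation and basic assumptions

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and a prime denotes transpose. The integer part of $x$ is $[x]$, and $|S|$ is the cardinality of a set $S$. Intervals of indices consist of integers. The letters $K$ and $c$ denote positive constants that may change from line to line and do not depend on time.

A *gain sequence* is a deterministic sequence $\mu_n\ge0$. Put $t_n=\sum_{k\le n}\mu_k$ and $\mu(S)=\sum_{k\in S}\mu_k$. The parameters $0<\nu\le1$ and $2\le q<\infty$ are fixed. Equations are numbered within items, so that (2.2.1) means equation (1) of item (2.2).

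**(2.1) ASSUMPTION.** The $F_n$ are symmetric nonnegative definite random matrices, $EF_n=R$ is positive definite, $EP_n=P$, and $W_1$ is deterministic.

With $V_n=W_n-w_o$ and $C_n=P_n-F_nw_o$, we have $EC_n=0$ and

$$V_{n+1}=Q_{1,n}V_1+\sum_{k=1}^nQ_{k+1,n}\mu_kC_k,\qquad Q_{k,n}=(I-\mu_nF_n)\cdots(I-\mu_kF_k).$$

Data will be specified through $(F_n,C_n)$. Write $\lambda=\lambda_{\min}(R)$, $\Lambda=\operatorname{tr}R$, and $f_k=\operatorname{tr}F_k$, so that $\|F_k\|\le f_k$.

**(2.2) ASSUMPTION.** Both $E\|F_n\|^q$ and $E|C_n|^2$ are bounded. The function

$$r(u)=\sup_k\big\{\|E(F_kF_{k+u})-R^2\|+|E(C_k'C_{k+u})|\big\}$$

is $O(u^{-\nu})$ if $\nu<1$, and is summable if $\nu=1$.

Let $\mathcal D(\nu,q)$ be the class of data, in any dimension, that satisfy (2.1) and (2.2). For a nonnegative sequence $y$, define

$$\mathcal E(y)=\sum_{k,l}y_ky_l(1+|k-l|)^{-\nu}\quad(\nu<1),\qquad \mathcal E(y)=\sum_ky_k^2\quad(\nu=1).$$

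This functional is increasing in $y$ and superadditive over disjoint supports. Its square root obeys the triangle inequality, because $(1+|u|)^{-\nu}$ is a mixture of the positive definite functions $e^{-s|u|}$. Since $\|B\|^2\le\operatorname{tr}B^2$ for symmetric $B$, Assumption (2.2) gives

$$E\Big\|\sum y_k(F_k-R)\Big\|^2+E\Big|\sum y_kC_k\Big|^2\le K\mathcal E(y). \tag{1}$$

We use Theorem A of Serfling (1970) in the following form. Suppose that $E(\sum_{k\in J'}z_k)^2\le g(J')$ for all subintervals $J'$ of $J$, where $g$ is superadditive. Then the largest absolute partial sum of the $z_k$ over $J$ has second moment at most $(\log_2 2|J|)^2g(J)$. Applying this to each coordinate gives

$$E\max_{j\in J}\Big|\sum_{k\in J,\,k\le j}\mu_kC_k\Big|^2\le K(\log_2 2|J|)^2\,\mathcal E(\mu1_J). \tag{2}$$

**(2.3) DEFINITION.** For given gains, data, and $V_1$, the *error exponent* is

$$\chi=\inf_{\varepsilon>0}\ \liminf_{n\to\infty}\frac{-\log\Pr(|V_{n+1}|>\varepsilon)}{\log n}.$$

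Also define

$$a_0=\frac1{\sqrt{1+\nu}},\qquad a_1=\frac{1-\nu+\sqrt{1+\nu^2}}2,\qquad A_i=\max\Big(a_i,1-\frac\nu q\Big),\qquad \kappa=\max(q,2+\nu),$$

$$\Phi(b,\theta)=\frac b{b+\theta}\max(q\theta,\,2\theta+\nu).$$

**(2.4) LEMMA.** *We have $1-\nu/2<a_1\le a_0<1$, and $a_1<a_0$ if $\nu<1$. Let $A\in\{A_0,A_1\}$, $\gamma=\nu A$, and $0\le b\le1-A$. Then $\Phi(b,1-b)\le\gamma$. If $A=A_0$, then $\Phi(b,\theta)\le\gamma$ whenever $\gamma\le\theta\le1-b$.*

PROOF. The number $a_1$ is the positive root of the convex quadratic $g(a)=\nu a-(1-a)(2a+\nu)$, and $g(0)<0$. Direct calculation gives $g(a_0)=(1-a_0)^2(1-\nu)$. Together with $\sqrt{1+\nu^2}>1$, this proves the first assertion. In particular $2b<\nu\le1$.

For $\theta\le1-b$,

$$\frac{qb\theta}{b+\theta}\le qb(1-b)\le qA(1-A)\le\gamma .$$

It remains to bound $\psi(\theta)=b(2\theta+\nu)/(b+\theta)$. Since $g(A)\ge0$,

$$\psi(1-b)=b(2-2b+\nu)\le(1-A)(2A+\nu)\le\gamma .$$

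The function $\psi$ is nonincreasing because $2b<\nu$. The inequality $\psi(\gamma)\le\gamma$ is equivalent to $b(\gamma+\nu)\le\gamma^2$. This holds for $A\ge a_0$, since then $b(\gamma+\nu)\le\nu(1-A^2)\le\nu^2A^2$. □

## 3. Upper bounds for the error probability

Throughout this section the data belong to $\mathcal D(\nu,q)$ and $\varepsilon>0$ is fixed. Set

$$\eta=\frac{\lambda}{32\Lambda^2},\qquad \omega=\frac{\lambda\eta}2,\qquad \delta=\frac{\lambda}{32(1+3\Lambda)}.$$

**(3.1) LEMMA.** *Let $J=[i,j]$ satisfy $\eta\le\mu(J)\le2\eta$. Put*

$$D=\Big\|\sum_{k\in J}\mu_k(F_k-R)\Big\|,\qquad S_k=\sum_{l=i}^k\mu_lC_l,\qquad G=\max_{k\in J}|S_k|.$$

*There is a constant $K_0$, depending only on $R$, such that*

$$\|Q_{i,j}\|\le e^{-\omega+K_0D^2},\qquad\Big|\sum_{k\in J}Q_{k+1,j}\mu_kC_k\Big|\le Ge^{1+K_0D^2}.$$

PROOF. Let $s=\mu(J)$ and $z=\sum_J\mu_kf_k$. Then $\Lambda s\le1/16$ and $z\le\Lambda s+pD$. Expanding the product gives

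$$\|Q_{i,j}\|\le\min\{e^z,\ 1-\lambda s+D+(e^z-1-z)\}.$$

By summation by parts, the noise sum equals $S_j-\sum_JQ_{k+1,j}\mu_kF_kS_{k-1}$. Its norm is therefore at most $G\prod_J(1+\mu_kf_k)\le Ge^z$.

Put $d=\lambda\eta/(4p)$. If $D\le d$, then $D\le\lambda s/4$ and $z\le2\Lambda s\le1$. Hence $e^z-1-z\le z^2\le\lambda s/4$, and $\|Q_{i,j}\|\le1-\lambda s/2\le e^{-\omega}$. If $D>d$, then $z+\omega\le1+pD\le K_0D^2$ with $K_0=(1+pd)/d^2$. Both assertions follow in either case. □

**(3.2) LEMMA.** *Suppose that $\mu_n\to0$ and $t_n\to\infty$. For each large $n$, choose $x>0$ such that*

$$\sum_{k\le n}\log^+(\mu_k/x)\le\delta t_n. \tag{1}$$

*Put $y_k=\min(\mu_k,x)$ for $k\le n$ and $y_k=0$ for $k>n$. Let $v_n$ be the maximum of $\mathcal E(\mu1_J)$ over intervals $J\subset\{k\le n:t_k>\delta t_n\}$ with $\mu(J)\le2\eta$. Then, for large $n$,*

$$\Pr(|V_{n+1}|>\varepsilon)\le K\Big(v_n\log^2n+\min\Big\{\frac{\mathcal E(y)}{t_n^2},\frac{\sum y_k^q}{t_n}\Big\}+e^{-\lambda t_n/64}\Big). \tag{2}$$

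PROOF. Write $t=t_n$. For large $n$, all gains in $\{k\le n:t_k>\delta t\}$ are at most $\eta$. Working backward from $n$, remove from this set shortest intervals $J_1,J_2,\dots,J_L$ with $\mu(J_i)\ge\eta$, for as long as possible. They satisfy $\mu(J_i)\le2\eta$ and cover an interval $(M,n]$ with

$$t_M\le\delta t+\eta\le2\delta t\le t/2.$$

Thus $2\eta L\ge t/2$, and $\omega L/2\ge\lambda t/16$.

Let $D_i,G_i$ be the variables of Lemma (3.1) for $J_i$. By (2.2.1) and (2.2.2), $ED_i^2\le Kv_n$ and $EG_i^2\le Kv_n\log^2n$. Consider the event

$$K_0\sum_{i\le j}D_i^2\le\omega j/2\quad\text{for all }j\le L. \tag{3}$$

By Markov's inequality, the probability of a violation with $2^{l-1}<j\le2^l$ is at most $Kv_n$ for each $l$. So (3) fails with probability at most $Kv_n\log n$. On (3), Lemma (3.1) gives

$$|V_{n+1}|\le e^{-\lambda t/16}|V_{M+1}|+e^{1+\omega}\sum_{j\le L}e^{-\omega j/2}G_j. \tag{4}$$

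By the inequalities of Minkowski and Chebyshev, the last term exceeds $\varepsilon/2$ with probability at most $Kv_n\log^2n$.

To control $V_{M+1}$, note that nonnegative definiteness implies

$$\|I-\mu_kF_k\|\le\max(1,\mu_kf_k)\le\max(1,\mu_k/x)\max(1,y_kf_k).$$

With $U=\sum_{k\le M}\log^+(y_kf_k)$, condition (1) yields

$$|V_{M+1}|\le e^{\delta t+U}\Big(|V_1|+\sum_{k\le M}\mu_k|C_k|\Big).$$

Now $U\le\sum_{k\le M}y_kf_k$, and this sum has mean at most $2\delta\Lambda t$ and variance at most $K\mathcal E(y)$. Also $U\le\sum(y_kf_k)^q$, which has mean at most $K\sum y_k^q$. Hence $\Pr(U>3\delta\Lambda t)$ is at most a constant times the minimum in (2).

If $U\le3\delta\Lambda t$, the first term of (4) is at most $e^{-\lambda t/32}(|V_1|+\sum_{k\le M}\mu_k|C_k|)$. This exceeds $\varepsilon/2$ with probability at most $K(1+t)e^{-\lambda t/32}$. □

**(3.3) LEMMA.** *Let $1\le s\le1/\nu$ and $2\alpha+s\nu>2$, and put $n_i=[i^s]$.*

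*(i) If $S$ consists of $\ell$ consecutive terms $n_i$ with $i\ge i_0$, then $\mathcal E(1_S)\le K(\ell+\ell^{2-\nu}i_0^{-(s-1)\nu})$.*

*(ii) If $m\ge1$, $y$ vanishes off $\{n_i\}$, and $y_{n_i}\le\max(i,m)^{-\alpha}$, then*

$$\mathcal E(y)\le Km^{2-2\alpha-s\nu},\qquad\sum y_k^q\le Km^{1-\alpha q}.$$

PROOF. For $j>i\ge i_0$ we have $1+n_j-n_i\ge j^s-i^s\ge(j-i)i_0^{s-1}$. Summation gives (i) for $\nu<1$, and (i) is immediate for $\nu=1$.

Split $y$ according to the ranges $2^l\le i<2^{l+1}$. By (i), the triangle inequality, and $s\nu\le1$,

$$\mathcal E(y)^{1/2}\le K\sum_{l\ge0}\max(2^l,m)^{-\alpha}\,2^{l(1-s\nu/2)}\le Km^{1-\alpha-s\nu/2}.$$

The hypotheses force $\alpha>1/2$. Thus $\alpha q>1$, which gives the last bound. □

**(3.4) THEOREM.** *If $n\mu_n\to a\in(0,\infty)$, then for all data in $\mathcal D(\nu,q)$ and all $\varepsilon>0$,*

$$\Pr(|V_{n+1}|>\varepsilon)=O((\log n)^{-\kappa}).$$

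PROOF. Choose $\bar a$ with $\mu_k\le\bar a/k$ for all $k$. Put $m=\delta t_n\sim\delta a\log n$ and $x=\bar a/m$. Condition (3.2.1) holds because

$$\sum_k\log^+(m/k)\le\int_0^m\log(m/u)\,du=m. \tag{1}$$

By Lemma (3.3) with $s=\alpha=1$, the minimum in (3.2.2) is $O(m^{-\kappa})$.

If $\mu(J)\le2\eta$ and $\bar\mu=\max_J\mu_k\le1$, then $\mathcal E(\mu1_J)\le K\bar\mu^\nu$. To see this, treat the pairs with $|k-l|\le1/\bar\mu$ and the other pairs separately. For large $n$, the inequality $t_k>\delta t_n$ implies $k\ge n^{\delta/2}$. So the other two terms in (3.2.2) are bounded by a negative power of $n$. □

**(3.5) THEOREM.** *For each $A\in\{A_0,A_1\}$ there is a gain sequence, depending only on $\nu$ and $q$, such that*

$$\Pr(|V_{n+1}|>\varepsilon)=O(n^{-\nu A}\log^2n)$$

*for all data in $\mathcal D(\nu,q)$ and all $\varepsilon>0$. For $A=A_1$ one may take $\mu_n=n^{-A_1}$.*

PROOF. Take $s,\alpha$ as in Lemma (3.3), with $\alpha<1$. Let $\mu_{n_i}=i^{-\alpha}$, and let all other gains be zero. The number of updates up to time $n$ is $N\sim n^{1/s}$, and $t_n$ is of order $N^{1-\alpha}$. Put $m=\delta t_n$ and $x=m^{-\alpha}$. Then (3.2.1) follows from (3.4.1).

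An interval in the definition of $v_n$ contains at most $2\eta N^\alpha$ updates, all with $i\ge cN$. Lemmas (3.2) and (3.3) therefore give

$$\Pr(|V_{n+1}|>\varepsilon)\le K\big(N^{-\alpha}+N^{-\nu(\alpha+s-1)}\big)\log^2n+KN^{-(1-\alpha)\max(2\alpha+s\nu,\ q\alpha)}. \tag{1}$$

First let $s=1$ and $\alpha=A_1$, so that $2\alpha+\nu>2$ by Lemma (2.4). One of the numbers $(1-\alpha)(2\alpha+\nu)$ and $(1-\alpha)q\alpha$ equals $\nu\alpha$. Thus (1) proves the assertion for $A_1$.

If $A_0\ne A_1$, then $A_0=a_0$. In that case put

$$\gamma=\nu a_0,\qquad b=1-a_0,\qquad s=\frac1{b+\gamma},\qquad\alpha=\frac\gamma{b+\gamma}.$$

Since $\nu\le b+\gamma\le1$, we have $1\le s\le1/\nu$. Since $2b<\nu$, we have $2\alpha+s\nu>2$. The first two powers of $N$ in (1) are both of order $n^{-\gamma}$. The third is $O(n^{-b(2\gamma+\nu)/(b+\gamma)})$, which is $O(n^{-\gamma})$ because $b(\gamma+\nu)=\gamma^2$. □

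**(3.6) REMARK.** Discarding observations to weaken dependence is a known device; see Bresler et al. (2020). Theorem (4.4) will show that the sparse sequence above beats every nonincreasing sequence in the worst case whenever $A_0>A_1$. This includes $q=2$ with any $\nu<1$.

## 4. Lower bounds for the error probability

Call scalar data in $\mathcal D(\nu,q)$ *elementary* if they have the following properties:

- $R=1$, $F_n\ge1/2$, and $\sup_nF_n<\infty$ a.s.
- Either $C_n\equiv0$, or $F_n\equiv1$ and $|C_n|\le1$.
- If $\nu=1$, the data at distinct times are uncorrelated.

Elementary data meet every condition on the data in Farden's Corollary (4.5). His Assumption (2.5) holds with blocks of length one, his $g_n$ vanishes, and his mixed covariance $\rho_{FC}$ equals $\rho_C$.

For $h\ge1$ and $T\ge1$, define

$$\pi(h,T)=\tfrac1{64}\min(h^{-q},\,h^{-2}T^{-\nu}).$$

**(4.1) LEMMA.** *Suppose that $\mu_n\to0$. Let $\{S_j\}$ be a possibly empty family of disjoint nonempty sets, with $S_j\subset[1,T_j]$ and $0<x_j\le\mu_k\le1/3$ on $S_j$. Let $h_j\ge6/x_j$, and suppose that the numbers $\pi_j=\pi(h_j,T_j)$ are summable. Then there are elementary data with $C_n\equiv0$, and a constant $c_0>0$, such that $|Q_{1,n}|\ge c_0e^{-3t_n}$ always, and*

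$$\Pr\Big(|Q_{1,n}|\ge c_0e^{-3t_n}(x_jh_j/2)^{|S_j|}\Big)\ge\pi_j\qquad\text{for all }j\text{ and }n\ge T_j.$$

PROOF. Let $B_j$ be Bernoulli variables with means $\pi_j$, and let $\xi_k$ be symmetric signs, all independent. Let $\bar\xi_j$ be the average of $\xi_k$ over $S_j$. For $k\in S_j$ define

$$F_k=1+h_j(B_j-\pi_j)+\sigma_j(\xi_k-\bar\xi_j).$$

Here $\sigma_j=0$ if $\nu<1$, and $\sigma_j^2=|S_j|h_j^2\pi_j(1-\pi_j)\le1/64$ if $\nu=1$. At the finitely many indices with $\mu_k=1$, put $F_k=1+\xi_k/2$. Put $F_k=1$ elsewhere.

We have $EF_k=1$, and $F_k-h_jB_j\in[1/2,3/2]$ on $S_j$. The $q$th moments are bounded because $h_j^q\pi_j\le1$. For distinct $k,l\in S_j$,

$$\operatorname{Cov}(F_k,F_l)=h_j^2\pi_j(1-\pi_j)-\sigma_j^2/|S_j|.$$

This is zero if $\nu=1$, and lies between $0$ and $T_j^{-\nu}\le|k-l|^{-\nu}$ otherwise. All other pairs are independent. By the Borel-Cantelli lemma, a.s. only finitely many $B_j$ equal 1. Thus the data are elementary.

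If $k\in S_j$ and $B_j=1$, then $|1-\mu_kF_k|\ge x_jh_j/2\ge3$. At every other index with $\mu_k\le1/3$, we have $1-\mu_kF_k\ge1-3\mu_k/2\ge e^{-3\mu_k}$. The finitely many remaining factors are bounded away from zero in absolute value. Multiplying the factors proves both bounds. □

**(4.2) THEOREM.** *If $n\mu_n\to a\in(0,\infty)$, there are elementary data with $C_n\equiv0$ such that, for every $V_1\ne0$ and all large $n$,*

$$\Pr(|V_{n+1}|>n)\ge c(\log n)^{-\kappa}.$$

PROOF. Apply Lemma (4.1), for large $j$, with $S_j=(2^{j-1},2^j]$, $T_j=2^j$, $x_j=\min_{S_j}\mu_k$, and $h_j=6/x_j$. Then $\pi_j$ is of order $2^{-j\kappa}$. Given $n$, take the least $j$ with $2^{j-1}\ge3t_n+2\log n$. Then $2^j=O(\log n)$, and $|Q_{1,n}|\ge c_0n^2$ with probability at least $\pi_j$. □

For irregular gains, the next lemma locates a set on which to place a burst.

**(4.3) LEMMA.** *Let $\gamma>0$ and $b\ge0$. Suppose that, along a sequence $T\to\infty$, $I_T$ is a set of at most $T$ indices with gains at most $T^{-\gamma}$, and that $1/2\le\mu(I_T)=T^{b+o(1)}$. Then there is $\theta\in[\gamma,1-b]$ such that, along a subsequence, one can choose $S\subset I_T$ and $x\le\min_S\mu_k$ with*

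$$x=T^{-\theta+o(1)},\qquad|S|=T^{b+\theta+o(1)}. \tag{1}$$

PROOF. The gains not exceeding $1/(4T)$ account for at most half of $\mu(I_T)$. The others fall into $O(\log T)$ ranges $(x,2x]$ with $1/(4T)\le x\le T^{-\gamma}$. Let $S$ correspond to the range with the largest total gain. Then $x|S|=T^{b+o(1)}$. Pass to a subsequence on which $-\log x/\log T$ converges to some $\theta\ge\gamma$. Finally, $|S|\le T$ gives $b+\theta\le1$. □

**(4.4) THEOREM.** *For every gain sequence there are elementary data such that $\chi\le\nu A_0$ for every $V_1\ne0$. If the gains are nonincreasing, the data can be chosen so that $\chi\le\nu A_1$.*

PROOF. Let $A=A_0$ for the first assertion and $A=A_1$ for the second, and put $\gamma=\nu A$.

If $\mu_n\not\to0$, take $F_n\equiv1$ and let the $C_n$ be independent symmetric signs. Then $\Pr(|V_{n+1}|\ge\mu_n)\ge1/2$, so $\chi=0$. Assume from now on that $\mu_n\to0$.

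Let $T$ range over the powers of 2, and put $\Delta_T=\mu((T,2T])$. A *window* is an interval $J\subset(T,2T]$ with $1\le\mu(J)\le2$. Call it *thin* if

$$|J|\le T^A\qquad\text{or}\qquad\mu(\{k\in J:\mu_k>T^{-\gamma}\})\ge1/2 .$$

*Case 1: $\Delta_T<2$ for all large $T$.* Then $t_n\le L\log n$ for some constant $L>0$ and all $n\ge2$. If $t_n$ is bounded, Lemma (4.1) with the empty family gives $\chi=0$.

Otherwise choose disjoint sets $S_j$ of $j$ indices with gains in $(0,1/3]$. Let $T_j=\max S_j$ and $x_j=\min_{S_j}\mu_k$. Choose $n_j\ge T_j$ so large that

$$h_j=n_j^{2(3L+1)/j}\ge\max(2^j,\ T_j,\ 6/x_j^2).$$

Then $(x_jh_j/2)^j\ge h_j^{j/2}=n_j^{3L+1}$. By Lemma (4.1), $|Q_{1,n_j}|\ge c_0n_j$ with probability at least $h_j^{-q-1}/64=n_j^{-o(1)}$. Again $\chi=0$.

*Case 2: thin windows occur for infinitely many $T$.* Choose one thin window $J$ for each such large $T$. Let $S=J$ if $|J|\le T^A$, and let $S=\{k\in J:\mu_k>T^{-\gamma}\}$ otherwise. Then $\mu(S)\ge1/2$. Take $F_n\equiv1$ and $C_k=0$ outside these sets. Define the noise on different sets independently, as follows.

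If $|S|\le2T^\gamma$, take a Sylvester-Hadamard matrix of order $d$, where $|S|\le d<2|S|$. Let $(C_k)_{k\in S}$ be the first $|S|$ entries of a uniformly chosen row, multiplied by an independent symmetric sign. These variables are centered and uncorrelated, and one row consists entirely of ones.

If $|S|>2T^\gamma$, then necessarily $S=J$, $|J|\le T^A$, and $\nu<1$. Let all $C_k$, $k\in S$, equal one variable that takes each of the values $\pm1$ with probability $T^{-\gamma}/2$ and is zero otherwise. The covariances within $S$ equal $T^{-\gamma}\le|J|^{-\nu}$.

The data are elementary. In both constructions, each of the events $\{C_k=1\text{ on }S\}$ and $\{C_k=-1\text{ on }S\}$ has probability at least $T^{-\gamma}/8$. For $n=\max J$,

$$V_{n+1}=Y+\sum_{k\in S}\mu_kC_k\prod_{k<l\le n}(1-\mu_l),$$

where $Y$ is independent of the noise on $S$. Each product is at least $e^{-2\mu(J)}\ge e^{-4}$. Hence $\Pr(|V_{n+1}|\ge e^{-4}/2)\ge n^{-\gamma}/8$, and $\chi\le\gamma$.

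*Case 3: neither of the preceding cases holds.* For large $T$, split $(T,2T]$ into windows and a remainder of total gain less than 1. Let $I_T=\{k\in(T,2T]:\mu_k\le T^{-\gamma}\}$. Since no window is thin,

$$\Delta_T\le2T^{1-A}+1,\qquad\mu(I_T)\ge(\Delta_T-1)/2 .$$

Define $b=\limsup\log^+\Delta_T/\log T$. Then

$$0\le b\le1-A,\qquad t_n\le n^{b+o(1)}. \tag{1}$$

Since Case 1 fails, there is a sequence of $T$ with $2\le\Delta_T=T^{b+o(1)}$. For the first assertion, Lemma (4.3) now supplies $S$ and $x$ satisfying (4.3.1), with $\gamma\le\theta\le1-b$. For the second, take $S=(T/2,T]$ and $x=\Delta_T/T$. Monotonicity gives $x\le\min_S\mu_k$, and (4.3.1) holds with $\theta=1-b$.

Apply Lemma (4.1) to these sets with $h=6/x$. The burst probabilities are summable, and

$$\pi(h,2T)=T^{-\max(q\theta,\,2\theta+\nu)+o(1)}.$$

Fix $b'\in(b,b+\theta)$ and let $n=[T^{(b+\theta)/b'}]$. Then $n\ge2T$ for large $T$, and $t_n=o(|S|)$ by (1). So the lower bound $c_0e^{-3t_n}3^{|S|}$ of Lemma (4.1) tends to infinity. It follows that

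$$\chi\le\frac{b'}{b+\theta}\max(q\theta,\,2\theta+\nu).$$

The data do not depend on $b'$. Letting $b'\downarrow b$ and using Lemma (2.4), we obtain $\chi\le\Phi(b,\theta)\le\gamma$. □

**(4.5) COROLLARY.** *For data in $\mathcal D(\nu,q)$, the largest error exponent guaranteed by a gain sequence is $\nu A_0$. The largest guaranteed by a nonincreasing gain sequence is $\nu A_1$. For uncorrelated data satisfying (2.1) with bounded second moments, both values are $1/\sqrt2$.*

PROOF. Combine Theorems (3.5) and (4.4), taking $\nu=1$ and $q=2$ for the last assertion. □

**(4.6) REMARKS.** For data that are independent over time and have bounded second moments,

$$E|V_{n+1}|^2\le(1-2\lambda\mu_n+K\mu_n^2)E|V_n|^2+K\mu_n^2 .$$

Gains $a/n$ with $2a\lambda>1$ therefore give error probability $O(1/n)$. If the data are only uncorrelated, the same gains have worst-case order $(\log n)^{-3}$.

Every elementary example belongs to the adaptive filtering family in Farden's Section (5.1), with window length one. Take $X_n=\pm\sqrt{F_n}$ with independent symmetric signs, and $s_n=P_n/X_n$. Then $F_n=X_n^2$ and $P_n=s_nX_n$.

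The lower bounds concern the recursion (1) of Section 1 as written. They make no assertion about projected, normalized, averaged, or restarted versions, or about normally distributed $X_n$.

## 5. A stationary example

The data of Section 4 are nonstationary and depend on the gains. For nonincreasing gains, both features can be removed by a standard Poisson pulse construction.

**(5.1) Construction.** To each *cell* $(j,l,i)$, with $j,l\ge1$ and $i\in\mathbb Z$, attach an independent Poisson number of pulses with mean

$$m_{jl}=\delta_0(jl)^{-2}2^{-j}\pi(2^l,2^j),$$

where $\delta_0>0$ is small. Each such pulse has height $2^l$ and covers the indices $[i,i+2^j)$. Let $H_n$ be the total height of the pulses covering $n$.

The variable $H_n$ is compound Poisson, and its jump $2^l$ has intensity at most $K\delta_0l^{-2}2^{-lq}$. Hence $EH_n^q<\infty$ and $EH_n\le K\delta_0$. The covariance function of $H$ is

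$$r_H(u)=\sum_{j,l}4^lm_{jl}(2^j-|u|)^+\le K\delta_0\sum_{j:\,2^j>|u|}j^{-2}2^{-j\nu}.$$

This is $O(|u|^{-\nu})$. If $\nu=1$, then $\sum_ur_H(u)\le K\delta_0$.

Let $\iota$ be the unit of the convolution algebra $\ell^1(\mathbb Z)$. Put $\zeta=\iota$ if $\nu<1$. If $\nu=1$, let $\zeta$ be the symmetric convolution square root of $\iota-192r_H$ given by the binomial series. Fix $\delta_0\le1$ so small that this series converges, $\|\zeta-\iota\|_1\le1/2$, and $EH_n\le1/4$.

Let the $\xi_i$ be uniform on $[-1/8,1/8]$, independent of each other and of the pulses. Their variance is $1/192$. Define

$$F_n=1+H_n-EH_n+(\zeta*\xi)_n,\qquad C_n=F_n^{+}-F_n^{-},$$

where $F,F^+,F^-$ are independent copies of the same sequence. Then $EF_n=1$ and $H_n+1/2\le F_n\le H_n+3/2$.

These data belong to $\mathcal D(\nu,q)$. They are stationary and ergodic, being a shift-equivariant function of an i.i.d. sequence. When $\nu=1$ they are uncorrelated, because $\zeta*\xi$ has covariance function $\iota/192-r_H$.

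**(5.2) LEMMA.** *For the data of (5.1) there is a constant $K_1$ such that, for every gain sequence and finite set $J$,*

$$\Pr\Big(\prod_{k\in J}\min(1,|1-\mu_kF_k|)\ge e^{-K_1\mu(J)}\Big)\ge\frac34. \tag{1}$$

*This remains true if the pulses in any fixed set of cells are removed, with the centering constant unchanged. If the gains are nonincreasing, $n\ge T\ge2$, and $0<\mu_T\le1/2$, then*

$$\Pr\big(|V_{n+1}|\ge3^{T/4}e^{-K_1t_n}|V_1|\big)\ge\frac{c\,\min(\mu_T^q,\ \mu_T^2T^{-\nu})}{\log^2T\,\log^2(1/\mu_T)}. \tag{2}$$

PROOF. For $\mu>0$ let $Z=\log^+(1/|1-\mu F_k|)$. Given everything except $\xi_k$, the variable $F_k$ is uniform on a real interval of length at least $1/8$. So the conditional mean of $Z$ is at most $K(1+\log^+(1/\mu))$. For $\mu\ge1/8$ this gives $EZ\le K\mu$.

For $\mu<1/8$, we have $Z\le2\mu F_k$ on $\{H_k\le1/(4\mu)\}$. The complementary event has probability at most $K\mu^2$ and does not involve $\xi_k$. Again $EZ\le K\mu$. Summing over $J$ and applying Markov's inequality proves (1). Removing pulses only decreases $H_k$, so the same estimates apply after removal.

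For (2), choose $j$ with $T/2<2^j\le T$, and the least $l$ with $2^l\ge4/\mu_T$. Consider the cells $(j,l,i)$ with $-2^{j-1}<i\le0$. They contain a pulse with probability at least $c(jl)^{-2}\pi(2^l,T)$. Every such pulse covers $[1,2^{j-1}]$ and ends before $T$. At each positive index that it covers, $|1-\mu_kF_k|\ge3$.

At the other indices, $F$ agrees with the sequence obtained by emptying these cells. That sequence is independent of their contents. By (1), given that a pulse is present, $|Q_{1,n}|\ge3^{T/4}e^{-K_1t_n}$ with probability at least $3/4$.

Finally, given $F$, the variable $V_{n+1}-Q_{1,n}V_1$ is symmetric. Therefore

$$\Pr\big(|V_{n+1}|\ge|Q_{1,n}V_1|\ \big|\ F\big)\ge1/2, \tag{3}$$

and (2) follows. □

**(5.3) THEOREM.** *Let the data be those of (5.1), and let $V_1\ne0$. Then $\chi\le\nu A_1$ for every nonincreasing gain sequence. If in addition $n\mu_n\to a\in(0,\infty)$, then for all large $n$,*

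$$\Pr(|V_{n+1}|>n)\ge c(\log n)^{-\kappa}(\log\log n)^{-4}.$$

PROOF. The last assertion follows from (5.2.2) with $T=[4K_1t_n+8\log n]+1$. For the first, write $A=A_1$.

Suppose that $\mu_n\not\to0$. If $V_n\to0$ in probability, then $\mu_nC_n=V_{n+1}-(1-\mu_nF_n)V_n\to0$ in probability, which is false. So $\chi=0$. If $t_n$ is bounded, (5.2.1) and (5.2.3) also give $\chi=0$. Assume therefore that $\mu_n\to0$ and $t_n\to\infty$.

*Case 1: $\mu_T\ge T^{-A}$ for infinitely many integers $T$.* For large such $T$, the gains on $(T/2,T]$ lie in $O(\log T)$ ranges $(2^{-j},2^{1-j}]$ with $2^j\le2T^A$. By monotonicity, one range is occupied on an interval of length at least $cT/\log T\ge2^{j+1}$. Take a subinterval $J$ of length $2^{j+1}$, and let $n=\max J$. Then $\mu(J)\le4$.

The probability that $\mu_kF_k\ge1$ for some $k\in J$ is at most $K\sum_J\mu_k^2=o(1)$. By (5.2.1), with probability at least $1/2$ we therefore have $Q_{k+1,n}\ge e^{-4K_1}$ for all $k\in J$.

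Consider the cells $(j,1,i)$ of $F^+$ and $F^-$ with $i$ in the first half of $J$. Independently of $F$, they contain exactly one pulse in total with probability at least $cj^{-2}2^{-j\nu}\ge n^{-\nu A-o(1)}$. Given its position and all other variables, this pulse is equally likely to belong to $F^+$ or to $F^-$. Its contribution to $V_{n+1}$ thus has a symmetric sign. On the event just described, the contribution has magnitude at least $2e^{-4K_1}$. Hence $\Pr(|V_{n+1}|\ge2e^{-4K_1})\ge n^{-\nu A-o(1)}$ along these $n$.

*Case 2: $\mu_n<n^{-A}$ for all large $n$.* Put $b=\limsup\log(n\mu_n)/\log n$. Then $0\le b\le1-A$ and $t_n\le n^{b+o(1)}$. Take a sequence of $T$ with $\mu_T=T^{b-1+o(1)}$. Fix $b'\in(b,1)$ and let $n=[T^{1/b'}]$, so that $t_n=o(T)$. By (5.2.2),

$$\chi\le b'\max\{q(1-b),\ 2(1-b)+\nu\}.$$

Letting $b'\downarrow b$ gives $\chi\le\Phi(b,1-b)\le\nu A$. □

**(5.4) REMARK.** The optimal exponent for nonincreasing gains is thus $\nu A_1$ even within the stationary ergodic data. We have not determined the optimum for arbitrary gains within that smaller class. It is at least $\nu A_0$ by Theorem (3.5).

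## 6. A lower bound for the best iterate

**(6.1) THEOREM.** *Let $\gamma>1/\sqrt2$. For every gain sequence there are scalar uncorrelated data in $\mathcal D(1,2)$, with $C_n\equiv0$, such that*

$$\Pr\Big(\min_{k\le n}|V_k|\ge e^{-2}|V_1|\Big)\ge n^{-\gamma}\qquad\text{for infinitely many }n.$$

PROOF. Fix $\beta$ with $1/\sqrt2<\beta<\min(\gamma,1)$. It suffices to find, for arbitrarily large $n$, a law of nonnegative uncorrelated $F_k$ with $EF_k=1$ and $EF_k^2\le K$ under which the event has probability at least $n^{-\beta}$. Here $K$ must not depend on $n$. Indeed, choose such values $n_j$ with $n_j^{\gamma-\beta}\ge2^j$, and mix the laws with weights $2^{-j}$. The mixture is uncorrelated because the means agree.

Let $\tau_n$ be the sum of the gains $\mu_k\le n^{-\beta}$ with $k\le n$, so that $\tau_n\le n^{1-\beta}$. For given $n$, define independent variables $Y_k$ as follows. If $n^{-\beta}<\mu_k<2$, let $Y_k=2/\mu_k$ with probability $\mu_k/2$, and $Y_k=0$ otherwise. At all other indices let $Y_k=1$.

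Then $EY_k=1$ and $EY_k^2\le2n^\beta$. Also $|1-\mu_kY_k|\ge1$ whenever $\mu_k>n^{-\beta}$. For large $n$ and every $J\subset[1,n]$, it follows that

$$\prod_{k\in J}|1-\mu_kY_k|\ge e^{-2\tau_n}. \tag{1}$$

If $\tau_n\le1$ for infinitely many $n$, take $F=Y$ with probability $n^{-\beta}$ and $F\equiv1$ otherwise. This law has the required properties.

In the remaining case put $b=\limsup\log\tau_n/\log n\in[0,1-\beta]$. Lemma (4.3) gives sets $S\subset[1,T]$ and numbers $x$ satisfying (4.3.1), with $\beta\le\theta\le1-b$. By Lemma (2.4) with $\nu=1$ and $q=2$,

$$b(2\theta+1)/(b+\theta)\le1/\sqrt2<\beta .$$

Choose $b'\in(b,b+\theta)$ such that $b'(2\theta+1)/(b+\theta)<\beta$. Put $n=[T^{(b+\theta)/b'}]$, $h=4/x$, and $\rho=n^{-\beta}$. Then

$$\rho h^2T\to0,\qquad\tau_n=o(|S|). \tag{2}$$

Let $d_k=h-1$ on $S$, and $d_k=-1$ on the rest of $[1,T]$. With probability $\rho$, take $F_k=1+d_k$ for $k\le T$ and $F_k=Y_k$ for $k>T$. With probability $1-\rho$, take $F_k=1$ for $k>T$ and

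$$F_k=1+\frac{d_k}{1-\rho}\Big(\sqrt{\rho T}\,(\xi_k-\bar\xi)-\rho\Big),\qquad k\le T.$$

Here $\xi_1,\dots,\xi_T$ are independent symmetric signs with average $\bar\xi$.

The means equal 1. By (2), for large $T$ the $F_k$ are nonnegative and have uniformly bounded second moments. For distinct $k,l\le T$,

$$\operatorname{Cov}(F_k,F_l)=d_kd_l\Big(\rho+\frac{\rho^2-\rho}{1-\rho}\Big)=0.$$

Covariances between distinct indices also vanish when one index exceeds $T$, because the $Y_k$ are independent with mean 1.

On the branch of probability $\rho$, the sequence $|V_k|$ is nondecreasing up to time $T+1$, where it is at least $3^{|S|}|V_1|$. By (1) and (2), it remains at least $|V_1|$ through time $n$. □
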